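# An Exact Condition on Link Prices for Unique and Globally Stable Equilibria of Congestion Control Games in General Topology Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study congestion control games in which users with fixed routes choose their rates, and each link applies a tariff that may depend on the individual rates of its users. Alpcan and Başar proved that the inner Nash equilibrium is unique and globally stable on every topology when all users of a link pay the same function of its load. We replace this hypothesis by a necessary and sufficient one. We consider utilities with a given lower bound on relative risk aversion, smooth convex tariffs, and boundary conditions that keep equilibria inner. The tariffs come from a catalogue that is closed under changes of units and contains a two-user tariff with a strict congestion effect. We prove that the equilibrium is unique on every network if and only if the Jacobians of the marginal prices, with a diagonal correction for risk aversion, are accretive in a common $\ell^q$ norm weighted by a power of the rates. In that case the gradient algorithm is also globally stable. For per-unit prices, arbitrary strictly concave utilities and at most $N$ users per link, the critical degree of the price is $3+(9.10\ldots+o(1))\log^2N/N$. For per-packet $M/M/1$ delay costs and logarithmic utilities, uniqueness and stability hold with up to nine users per link, and can fail with ten.

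## 1 Introduction

End-to-end congestion control leaves the choice of rates to the users, and the network influences them only through prices [2, 3]. A pricing rule is designed for a single link and then deployed on topologies that its designer does not know. It is therefore natural to ask which rules give a unique and stable operating point on every network.

Ref. [1] identifies one such class. If every user of a link pays the same convex function of the total load, the game has a unique inner Nash equilibrium (NE) and the gradient algorithm converges to it (Thms. 3.1 and 4.2 there). This common-price assumption makes the Jacobian of the game symmetric. It excludes discrimination between users. It also excludes ordinary per-unit charging, in which a user pays its rate times the link price [9].

Beyond this class, the standard tools are the monotonicity condition of Rosen [4] and the diagonal dominance condition of Gabay and Moulin [5]. Ref. [6] uses monotonicity to prove uniqueness for $N$ users and per-unit power prices of degree up to $3+O(1/N)$. Ref. [8] studies users who react differently to link prices, and proves uniqueness when their reactions are sufficiently similar. Closest to our question is the work of Harks [7], which ties uniqueness on all networks to monotonicity in atomic splittable games, where users divide their flow among routes. Cost classes that guarantee existence on all networks were characterized, for weighted congestion games, in [10].

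For rate control on fixed routes, monotonicity turns out not to be the right condition. Under the assumptions of Section 3 we prove the following.

- A catalogue of tariffs guarantees uniqueness on all networks if and only if its members satisfy a common inequality from an explicit two-parameter family (Thm. 3.1). The inequality involves one link at a time. Common prices, link-by-link monotonicity and diagonal dominance are special cases.
- Whenever a catalogue guarantees uniqueness, it also guarantees global stability of the gradient algorithm (Thm. 4.2).
- For per-unit prices with at most $N$ users per link, the critical degree exceeds $3$ by a constant times $\log^2N/N$, asymptotically, and we find the constant (Thm. 5.1). Link-by-link monotonicity cannot go past $3+4/(N-1)$.
- For per-packet $M/M/1$ costs, $\alpha$-fair utilities and at most $N\ge3$ users per link, uniqueness on all networks holds exactly when $N\le 8\alpha+1$ (Thm. 6.1). These games violate Rosen's condition even on one link.

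Several ingredients are classical. Accretivity goes back to [11]; see [12] for its use in non-Euclidean norms. Counting equilibria by their index is standard [13]. Our necessity proof extracts an exponential function from a translation-invariant cone, an idea in the tradition of Choquet and Deny [14] that is related to the positivity theorem of [15]. The stability proof uses the first-order conditions of a correlated equilibrium [16].

The next section gives the model. Section 3 treats existence and uniqueness, and Section 4 treats stability. Sections 5 and 6 contain the two applications, and Section 7 concludes.

## 2 The Model

A network has finitely many links and users $i=1,\dots,M$. User $i$ sends at rate $x_i>0$ over a nonempty set of links $R_i$. We allow any family of sets $R_i$, since each can be realized by paths after adding uncharged connecting links. The load of link $l$ is $y_l=\sum_{i:\,l\in R_i}x_i$.

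A *tariff* with $n$ slots and capacity $C\in(0,\infty]$ is a list $\pi=(\pi_1,\dots,\pi_n)$ of functions on

$$\Omega=\{v\in(0,\infty)^n:\ y:=v_1+\dots+v_n<C\}.$$

Here $\pi_j(v)$ is the charge to the user in slot $j$, and $m_j=\partial\pi_j/\partial v_j$ is its marginal price. The common prices of [1] are the tariffs $\pi_j=P(y)$. Per-unit prices are the tariffs $\pi_j=v_j\,p(y)$.

Each link $l$ carries a tariff $\pi^l$ of capacity $C_l$, and its users are assigned one-to-one to the slots. We write $\pi^l_i(x)$ and $m^l_i(x)$ for the charge and the marginal price of user $i$ on link $l$. On the feasible set $X=\{x>0:\ y_l<C_l\ \forall l\}$, user $i$ minimizes

$$J_i(x)=\sum_{l\in R_i}\pi^l_i(x)-U_i(x_i). \tag{2.1}$$

Its marginal cost is $f_i(x)=\sum_{l\in R_i}m^l_i(x)-U_i'(x_i)$.

## 3 Existence and Uniqueness of the Nash Equilibrium

An inner NE is a point of $X$ at which no user can lower its cost by a feasible change of its own rate. We fix a number $\alpha\ge0$ and make four assumptions.

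**A1.** Each $\pi_j$ is twice continuously differentiable, with $m_j>0$ and $\partial m_j/\partial v_j\ge0$.

**A2.** Each $U_i$ is twice continuously differentiable on $(0,\infty)$, with $U_i'>0$ and $-xU_i''(x)>\alpha U_i'(x)$.

**A3.** We have $U_i'(0+)=\infty$. Marginal prices are bounded on $\{y\le c\}$ for each $c<C$, and $\min_jm_j(v)\to\infty$ uniformly as $y\to C$.

**A4.** The tariffs belong to a set $\mathcal K$, the *catalogue*, whose members satisfy A1 and A3. If $\pi\in\mathcal K$ and $\lambda,s>0$, then the tariff $v\mapsto\lambda\pi(v/s)$, of capacity $sC$, is in $\mathcal K$. Some two-slot tariff $\pi^0\in\mathcal K$ has $\partial m_1/\partial v_2>0$ throughout its domain.

We call such games *admissible*. For $\alpha=0$, A2 only asks for increasing utilities with negative second derivative. Assumption A3 takes the place of the boundary assumption of [1]. A limit on the number of users per link can be built into $\mathcal K$. Since $J_i$ is convex in $x_i$, the inner NE are the zeros of $f$.

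Define

$$h_j(v)=v_j^\alpha m_j(v),\qquad H_i(x)=x_i^\alpha\sum_{l\in R_i}m_i^l(x),\qquad g_i(x_i)=x_i^\alpha U_i'(x_i).$$

Then $x_i^\alpha f_i=H_i-g_i$, and A2 says that $g_i>0$ and $g_i'<0$. To each tariff we attach the matrix

$$G_{jk}(v)=v_j^{-\alpha}\frac{\partial h_j}{\partial v_k}=\frac{\partial m_j}{\partial v_k}+\alpha\,\frac{m_j}{v_j}\,\mathbf 1_{\{j=k\}}. \tag{3.1}$$

Let $\phi_q(t)=\operatorname{sgn}(t)|t|^{q-1}$. For $1\le q<\infty$ and $\sigma\in\mathbb R$, a tariff is *$(q,\sigma)$-accretive* if

$$\sum_j v_j^{-q\sigma}\,\phi_q(z_j)\,(G(v)z)_j\ge0 \tag{3.2}$$

for all $v\in\Omega$ and all $z\in\mathbb R^n$ without zero entries. It is *$(\infty,\sigma)$-accretive* if

$$G_{jj}(v)\,v_j^\sigma\ge\sum_{k\ne j}|G_{jk}(v)|\,v_k^\sigma\qquad\text{for all } v\in\Omega \text{ and all } j. \tag{3.3}$$

**Theorem 3.1.** *Under A1–A4, every admissible game has an inner NE. Moreover, the following are equivalent.*

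*(i) Every admissible game, on every network, has exactly one inner NE.*

*(ii) There are $q\in[1,\infty]$ and $\sigma\in\mathbb R$ such that every tariff in $\mathcal K$ is $(q,\sigma)$-accretive.*

The proof rests on three lemmas.

**Lemma 3.2.** *Assume (ii). If $x^*$ is an inner NE of an admissible game and $\Gamma$ is a positive diagonal matrix, then all eigenvalues of $\Gamma Df(x^*)$ have positive real part.*

*Proof.* Since $H_i=g_i$ at $x^*$, we have $Df(x^*)=\operatorname{diag}(d_i)+\sum_lG^l$. Here $d_i=-(x_i^*)^{-\alpha}g_i'(x_i^*)>0$, and $G^l$ is the matrix (3.1) of link $l$, padded with zeros. Put $S=\operatorname{diag}((x_i^*)^\sigma)$ and $E=S^{-1}Df(x^*)S$. It suffices to treat $\Gamma E$.

For $q<\infty$, summing (3.2) over the links with $z=Su$ gives

$$\sum_i\phi_q(u_i)(Eu)_i\ge\sum_id_i|u_i|^q \tag{3.4}$$

for all $u$ without zero entries. If $q>1$, this extends to all $u$ by continuity. Then $\sum_i|u_i|^q/\Gamma_{ii}$ decays exponentially along $\dot u=-\Gamma Eu$, which proves the claim.

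If $q=1$, take $u_j=1$ in (3.4), and let each other $u_i$ tend to zero with $u_iE_{ij}\le0$. This gives $E_{jj}>\sum_{i\ne j}|E_{ij}|$. Gershgorin's theorem then applies to the columns of $E\Gamma$, which is similar to $\Gamma E$. If $q=\infty$, it applies to the rows of $\Gamma E$, by (3.3). □

We next describe how counterexamples are assembled. A *pattern* consists of a nonempty finite set of *types* $\theta$, each with two distinct positive rates $a_\theta,a'_\theta$, and a finite list of tariffs from $\mathcal K$ whose slots are labelled by types. For each listed tariff, the labels determine a vector $v$ of rates $a_\theta$ and a vector $v'$ of rates $a'_\theta$. Both must lie in its domain. The *score* of slot $j$ is

$$\operatorname{sgn}(v_j-v_j')\,\big(h_j(v)-h_j(v')\big).$$

Let $S_\theta$ be the total score of all slots labelled $\theta$. The pattern is *negative* if $S_\theta<0$ for every type.

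**Lemma 3.3.** *A negative pattern yields a network with tariffs in $\mathcal K$ and points $x,x'\in X$ such that*

$$(x_i-x_i')\big(H_i(x)-H_i(x')\big)<0\quad\text{for every user } i. \tag{3.5}$$

*In particular, (i) fails.*

*Proof.* Let $N$ be the largest number of slots of a listed tariff. The users are the pairs $(\theta,r)$ with $r\in\mathbb Z_N$. For each listed tariff create $N$ links, indexed by $r\in\mathbb Z_N$. If slot $j$ has label $\theta$, give that slot of link $r$ to user $(\theta,r+j)$.

The users on any one link are distinct. Each user of type $\theta$ occupies each slot labelled $\theta$ in exactly one of its $N$ copies. Giving this user the rates $a_\theta$ in $x$ and $a'_\theta$ in $x'$ therefore yields (3.5).

By (3.5), there are $w_i,\beta_i>0$ such that the graph of $g_i(t)=w_it^{-\beta_i}$ passes through $(x_i,H_i(x))$ and $(x_i',H_i(x'))$. The utilities with $U_i'(t)=w_it^{-\alpha-\beta_i}$ satisfy A2 and A3, and make both points equilibria. □

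**Lemma 3.4.** *If (ii) fails, there is a negative pattern.*

*Proof.* A *probe* is a triple $(\pi,v,z)$ with $\pi\in\mathcal K$, $v\in\Omega$ and $z$ without zero entries. Its *points* and *coefficients* are

$$p_j=(\log v_j,\log|z_j|)\in\mathbb R^2,\qquad \gamma_j=\operatorname{sgn}(z_j)\,(G(v)z)_j .$$

For $\lambda,s,t>0$, passing to $(\lambda\pi(\cdot/s),sv,\pm tz)$ translates all points by $(\log s,\log t)$ and multiplies all coefficients by $\lambda s^{-2}t$. Thus we may translate a probe freely, and independently scale its coefficients by any positive factor.

*Step 1: two families of probes.* We claim the following.

(a) For every unit vector $e\in\mathbb R^2$, some probe has a slot $j$ with $\gamma_j<0$ and $e\cdot p_j>e\cdot p_k$ for all $k\ne j$.

(b) For every $\xi\in\mathbb R^2$, some probe has $\sum_j\gamma_j\exp(\xi\cdot p_j)<0$.

For (a) with $e_2>0$, put $\sigma=-e_1/e_2$ and choose a tariff, a point $v$ and a row $j$ violating (3.3). Take $z_j=v_j^\sigma$. For $k\ne j$ take $|z_k|=(1-\epsilon)v_k^\sigma$ with $G_{jk}z_k\le0$. For small $\epsilon>0$ this probe satisfies (a).

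For (a) with $e_2\le0$, use $\pi^0$ and $z=(-\epsilon,1)$. As $\epsilon\downarrow0$ we have $\gamma_1\to-G_{12}(v)<0$. If $e_2<0$, then $e\cdot p_1\to\infty$. If $e_2=0$, choose $v$ with $e_1\log(v_1/v_2)>0$.

For (b) with $\xi_2\ge0$, put $q=1+\xi_2$ and $\sigma=-\xi_1/q$. The sum in (b) is then the left side of (3.2), which is negative for some probe. If $\xi_2<0$, use $\pi^0$ and $z=(-\epsilon,1)$ again. The first term tends to $-\infty$ and the second stays bounded.

*Step 2: reduction to a lattice.* The inequalities in (a) and (b) are strict, so the probes may be chosen with rational points. By compactness of the circle, finitely many probes give (a) for all $e$, with a uniform margin $e\cdot(p_j-p_k)\ge\mu>0$. These probes also give (b) for all sufficiently large $|\xi|$. By compactness, finitely many more give (b) for the remaining $\xi$.

Call the resulting finite family $\mathcal F$. Its points lie in a lattice $\Lambda=\eta\mathbb Z^2$. Let $\Lambda_r=\{p\in\Lambda:|p|\le r\}$.

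*Step 3: an alternative.* Each $\Lambda$-translate of a probe in $\mathcal F$ whose points lie in $\Lambda_r$ defines a vector $\sum_j\gamma_j\mathbf 1_{p_j}\in\mathbb R^{\Lambda_r}$. By Ville's theorem of the alternative, one of the following holds.

(I) Some nonnegative combination of these vectors is negative in every coordinate.

(II) Some nonzero $w:\Lambda_r\to[0,\infty)$ satisfies

$$\sum_j\gamma_j\,w(p_j)\ge0 \tag{3.6}$$

for all these translates.

Suppose (I) holds for some $r$. Absorb the positive weights of the combination into the tariffs, and list each resulting probe twice, once with $z$ and once with $-z$. For each $p=(\log a,\log\zeta)\in\Lambda_r$ introduce two types $(p,\pm)$, with rates $a_\theta=a\pm\epsilon\zeta$ and $a'_\theta=a$. Label slot $j$ by $(p_j,\operatorname{sgn}z_j)$. By (3.1), its score is $\epsilon v_j^\alpha\gamma_j+o(\epsilon)$. Hence the total score of $(p,\pm)$ is $\epsilon a^\alpha$ times the $p$-coordinate of the combination, up to $o(\epsilon)$. The pattern is negative for small $\epsilon$.

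It remains to show that (II) cannot hold for every $r$. Assume that it does.

*Step 4: a growth bound.* Let $\Delta$ bound the distance between any two points of a probe in $\mathcal F$, and put $R=\Delta^2/\mu$. Let $p\in\Lambda_r$ with $|p|>R$. Apply (a) with $e=p/|p|$, and translate the probe so that $p_j=p$. Its other points satisfy

$$|p_k|^2\le|p|^2-2\mu|p|+\Delta^2<|p|^2,$$

so this translate lies in $\Lambda_r$. Since $\gamma_j<0$, (3.6) bounds $w(p)$ by a constant times $\max\{w(p'):|p'|<|p|\}$. Induction over the lattice points in order of their norm gives

$$w(p)\le K_p\,\|w\|,\qquad \|w\|:=\sum_{p'\in\Lambda_R}w(p'), \tag{3.7}$$

where $K_p$ depends neither on $r\ge R$ nor on $w$. In particular $\|w\|>0$.

*Step 5: an exponential solution.* Let $W$ be the set of functions $w:\Lambda\to[0,\infty)$ with $\|w\|=1$ that satisfy (3.6) for all $\Lambda$-translates of probes in $\mathcal F$. By (3.7) and a diagonal argument in $r$, it is nonempty. It is convex, and by (3.7) it is compact in the product topology.

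Let $T_1,T_2$ be the shifts by the two generators of $\Lambda$. If $w\in W$, then $T_kw$ is a nonzero nonnegative solution of the same inequalities, so $\|T_kw\|>0$. Thus $w\mapsto T_kw/\|T_kw\|$ maps $W$ continuously into itself.

By the Schauder–Tychonoff theorem, $T_1w=c_1w$ for some $w\in W$ and $c_1>0$. The set $\{w\in W:T_1w=c_1w\}$ is compact and convex, and the normalized shift $T_2$ maps it into itself. A second application gives a common eigenvector with positive eigenvalues. It has the form $w(p)=w(0)\exp(\xi\cdot p)$ with $w(0)>0$. Now (3.6) contradicts (b). □

*Proof of Theorem 3.1.* Lemmas 3.3 and 3.4 show that (i) implies (ii).

For existence, let $P_l(y)=1/(C_l-y)$ if $C_l<\infty$, and $P_l(y)=y^2$ otherwise. For $t\in[0,1]$, define $f^t$ by replacing each $m^l_i$ with $(1-t)m_i^l+tP_l'(y_l)$.

Consider a zero of $f^t$. The largest of the $n_l$ users of link $l$ has rate at least $y_l/n_l$, so its marginal price on $l$ is at most $\max_iU_i'(y_l/n_l)$. By A3, this gives $y_l\le c_l$ for some $c_l<C_l$ independent of $t$. All marginal prices are then bounded, and $U_i'(0+)=\infty$ bounds the rates away from zero. Thus all zeros lie in one compact subset of $X$, and $f$ and $f^1$ have the same Brouwer degree.

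The map $f^1$ is the gradient of $\sum_lP_l(y_l)-\sum_iU_i(x_i)$, the objective of the system problem in [1]. This function has a positive definite Hessian. It attains its minimum in $X$, because it tends to infinity as any load tends to its capacity and because $U_i'(0+)=\infty$. The degree is therefore $1$, and $f$ has a zero.

Under (ii), Lemma 3.2 gives $\det Df>0$ at every zero. The number of zeros then equals the degree, which proves (i). □

**Remark 3.5.** Common prices with $\alpha=0$ give $G=P''(y)\mathbf 1\mathbf 1^T$, which is $(2,0)$-accretive. This is the case treated in [1]. Strict positivity of $m_j$ costs nothing there, since adding $y$ to every link price and $|R_i|x_i$ to $U_i$ leaves $f$ unchanged. Nor does A3 restrict the uniqueness statement of [1]: two inner equilibria survive when prices and utilities are modified near the ends of their domains.

**Remark 3.6.** Every finite exponent is needed in (ii). Let $\alpha=0$ and $r\in[1,\infty)$, and consider the tariff with $C=\infty$, $m_1=v_1+2v_2$ and $m_2=2^{r-1}m_1$. It violates (3.3) at $v_1=v_2$. Condition (3.2) reads

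$$(z_1+2z_2)\big(v_1^{-q\sigma}\phi_q(z_1)+2^{r-1}v_2^{-q\sigma}\phi_q(z_2)\big)\ge0 .$$

The second factor must vanish at $z=(2,-1)$ for all $v$, which forces $(q,\sigma)=(r,0)$. For this pair the inequality holds.

## 4 Global Stability Under a Gradient Algorithm

Consider the algorithm

$$\dot x_i=-k_i(x_i)\,\frac{\partial J_i(x)}{\partial x_i}, \tag{4.1}$$

where each gain $k_i$ is positive and continuously differentiable on $(0,\infty)$. The choice $k_i=1$ is the algorithm of [1].

**Lemma 4.1.** *In an admissible game, every solution of (4.1) starting in $X$ stays in a compact subset of $X$ for all $t\ge0$.*

*Proof.* Fix a link with $n$ users, capacity $C$ and load $y$. By A3, for $c$ close to $C$ there is a nonincreasing function $\rho(c)$, tending to $0$ as $c\to C$, such that a user of the link has $\dot x_i<0$ whenever $y\ge c$ and $x_i>\rho(c)$. Choose

$$y(0)<c_0<\dots<c_{n+1}<C\quad\text{with}\quad n\rho(c_{k+1})<c_{k+1}-c_k .$$

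Suppose that $y(t)=c_{n+1}$. For $k=0,\dots,n$, let $t_k$ be the last time before $t$ at which $y=c_k$. During $[t_k,t]$ some user $i$ gains more than $\rho(c_{k+1})$. Since $y\ge c_k$ on this interval, $x_i(t)\le\max\{x_i(t_k),\rho(c_k)\}$. Hence $x_i(t)\in(\rho(c_{k+1}),\rho(c_k)]$. These $n+1$ intervals are disjoint, but there are only $n$ users, a contradiction.

So $y<c_{n+1}$ at all times. All marginal prices are therefore bounded along the solution, and $U_i'(0+)=\infty$ keeps the rates away from zero. □

**Theorem 4.2.** *Assume A1–A4 and the equivalent conditions of Theorem 3.1. Then the inner NE of every admissible game is globally asymptotically stable in $X$ under (4.1).*

*Proof.* By Lemma 3.2, the equilibrium $x^*$ is locally asymptotically stable. Suppose that some solution does not converge to it. Then $\|x(t)-x^*\|_\infty\ge2\delta$ for all $t$ and some $\delta>0$. We turn this solution into a negative pattern, which contradicts (i) by Lemma 3.3.

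*Step 1: averaging.* By Lemma 4.1, the distributions of $x(t)$ for $t$ uniform in $[0,T]$ have a weak limit point $\nu$ as $T\to\infty$, with compact support in $X$. For continuous $\varphi$, the quantity

$$\varphi(x_i)\big(H_i(x)-g_i(x_i)\big)=-\varphi(x_i)\,x_i^\alpha\,\dot x_i/k_i(x_i)$$

is the time derivative of a bounded function. Its $\nu$-integral is therefore zero. It follows that, for every interval $I$,

$$\int_{\{x_i\in I\}}H_i(x)\,d\nu=\int_{\{x_i\in I\}}g_i(x_i)\,d\nu . \tag{4.2}$$

*Step 2: rounding.* Divide the $i$th axis into half-open intervals of small length $\eta$, with $x_i^*$ as an endpoint. Let $\hat x$ be obtained from $x$ by rounding each coordinate to the midpoint of its interval. For small $\eta$ and $x$ in the support of $\nu$, the points $\hat x$ lie in a fixed compact subset of $X$. All constants below are independent of $\eta$.

The types are the pairs $\theta=(i,I)$ with mass $\nu_\theta:=\nu\{x_i\in I\}>0$. Let $a_\theta$ be the midpoint of $I$, and let $a_\theta'=x_i^*$. For each value of $\hat x$ that has positive probability, and each link $l$, list the tariff $\pi^l$ multiplied by that probability. Label the slot of user $i$ by the type $(i,I)$ with $\hat x_i\in I$. Then

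$$S_\theta=\operatorname{sgn}(a_\theta-a_\theta')\int_{\{x_i\in I\}}\big(H_i(\hat x)-H_i(x^*)\big)\,d\nu .$$

Rounding changes $H_i$ and $g_i$ by $O(\eta)$. Using (4.2), $H_i(x^*)=g_i(x_i^*)$ and $g_i'<0$, we obtain constants $K,\epsilon>0$ such that

$$S_\theta\le\nu_\theta\big(K\eta-\epsilon|a_\theta-a'_\theta|\big). \tag{4.3}$$

Call a type *near* if $|a_\theta-a_\theta'|\le K\eta/\epsilon$, and *far* if $|a_\theta-a_\theta'|\ge\delta$. Only near types can have $S_\theta\ge0$. The total mass of all types is $M$. For small $\eta$, no type is both near and far, and the far types have total mass at least $1$.

*Step 3: repairing the near types.* Add a disjoint copy of the pattern with $a$ and $a'$ interchanged. The copy has the same scores and masses. For each sign of $a_\theta-a_\theta'$, the far types of that sign now have mass at least $1$, and all types of that sign have mass $M$.

Rescale $\pi^0$, independently of $\eta$, so that its domain contains a compact square covering all pairs of rates in use. On this square $\partial h_1/\partial v_2\ge c$ for some $c>0$. For each near type $\theta$ and each far type $\theta'$ of the opposite sign, add the tariff $\sqrt\eta\,\nu_\theta\nu_{\theta'}\pi^0$, with $\theta$ in slot 1 and $\theta'$ in slot 2.

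Before multiplication by this weight, slot 1 has score at most $O(\eta)-c\delta\le-c\delta/2$, and slot 2 has score at most a constant $K'$. The new total scores therefore satisfy

$$S_\theta\le\nu_\theta\big(K\eta-\tfrac12c\delta\sqrt\eta\big)\ \ (\theta\text{ near}),\qquad S_{\theta'}\le\nu_{\theta'}\big(K\eta-\epsilon\delta+K'M\sqrt\eta\big)\ \ (\theta'\text{ far}).$$

Both bounds are negative for small $\eta$. The remaining types keep their negative scores from (4.3). The pattern is thus negative. □

## 5 Per-Unit Prices and the Critical Degree

In this section $\alpha=0$. For $N\ge2$ and real $B\ge1$, let $\mathcal P(N,B)$ consist of the tariffs $\pi_j=v_jp(y)$ with at most $N$ slots and $C=\infty$, where $p$ is twice continuously differentiable and

$$p>0,\qquad p'>0,\qquad 0\le yp''\le(B-1)p'.$$

This catalogue satisfies A4. It covers all positive combinations of the powers $y^b$ with $1\le b\le B$. Let $B_N$ be the supremum of the $B$ for which $\mathcal P(N,B)$ guarantees uniqueness, and hence global stability, on all networks.

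**Theorem 5.1.** *Let $\tau=1.1996\ldots$ be the positive root of $\tau\tanh\tau=1$. As $N\to\infty$,*

$$B_N=3+\Big(\frac4{\tau^2-1}+o(1)\Big)\frac{\log^2N}{N}.$$

*Proof.* We have

$$G=p'\,\big[I+(\mathbf 1+\beta v/y)\mathbf 1^T\big],\qquad \beta=yp''/p'\in[0,B-1].$$

Let $N\ge4$. The price $p=y$ with four equal rates violates (3.3), so $q<\infty$. The same price with two slots and $z=(v_1^\sigma,-v_2^\sigma)$ gives $4\ge(v_1/v_2)^\sigma+(v_2/v_1)^\sigma$ for all $v$, so $\sigma=0$.

Condition (3.2) is now affine in the vector $\beta v/y$. This vector ranges over a dense subset of the simplex with vertices $0$ and $B-1$ times the coordinate vectors. So (ii) holds exactly when, for some $q<\infty$,

$$\Phi_b(z):=\sum_{j=1}^n|z_j|^q+\Big(\sum_{j=1}^nz_j\Big)\Big(b\,\phi_q(z_1)+\sum_{j=2}^n\phi_q(z_j)\Big)\ge0 \tag{5.1}$$

for $b\in\{1,B\}$, all $n\le N$ and all $z$ without zero entries. The inequality is trivial when $\sum_jz_j=0$. Since $\Phi_b$ is even and homogeneous, we may assume $\sum_jz_j=-1$. Then, for any constant $K$,

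$$\Phi_b(z)=E_b(z_1)+\sum_{j\ge2}F(z_j), \tag{5.2}$$

where $E_b(t)=K+|t|^q-b\phi_q(t)+Kt$ and $F(t)=|t|^q-\phi_q(t)+Kt$.

*A limiting function.* Put

$$c_0=\frac{\tau^2-1}4,\qquad w_+=\frac{\tau-1}2,\qquad w_-=-\frac{\tau+1}2,\qquad w_0=w_+e^\tau .$$

The equation for $\tau$ gives $|w_-|=w_0e^\tau$. The function $\Psi(w)=w^2+w\log(|w|/w_0)$ therefore satisfies $\Psi'(w_\pm)=0$ and $\Psi(w_\pm)=-c_0$. It is convex on $(-\infty,-\frac12]$ and on $[0,\infty)$, and concave in between. Hence $\min\Psi=-c_0$.

For $q=2-\delta$ with $\delta\ne0$, choose $K=(w_0|\delta|)^{-\delta}$. Then

$$F(\delta w)=|\delta|^{2-\delta}\Big[\,|w|^{2-\delta}-w\,\frac{|w|^{-\delta}-w_0^{-\delta}}{\delta}\Big]. \tag{5.3}$$

As $\delta\to0$, the bracket converges to $\Psi$ uniformly on bounded sets. It is positive for large $|w|$, uniformly in small $\delta$. Thus $\inf F=-(c_0+o(1))\delta^2$.

*Lower bound.* Let $\epsilon=\log^2N/N$, fix $0<c<1/c_0$, and take $B=3+c\epsilon$ and $\delta=\log N/(c_0N)$. Then

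$$K-1=(1+o(1))\,\epsilon/c_0,\qquad N\inf F=-(1+o(1))\,\epsilon/c_0 .$$

The functions $E_1$ and $E_B$ are uniformly coercive, and converge locally uniformly to $1+t^2$ and $(t-1)^2$. So for large $N$ we have $E_1\ge\frac12$ everywhere, and $E_B\ge\frac18$ outside $[\frac12,2]$.

On $[\frac12,2]$, the function $E_B(t)-(t-1)^2$ has derivative $O(\epsilon)$, and its value at $t=1$ is $2K+1-B$. Therefore

$$E_B\ge2K+1-B-O(\epsilon^2)=(2/c_0-c+o(1))\,\epsilon .$$

Since $c<1/c_0$, (5.2) shows that (5.1) holds for large $N$.

*Upper bound.* Suppose that (5.1) holds along a sequence $N\to\infty$, with $B$ and $q$ depending on $N$. We pass to subsequences as needed.

Take $b=1$, and let $z$ consist of $k=\lfloor N/3\rfloor$ copies of $(1,1,-t)$ with $t>0$. This gives

$$2+t^q+k(2-t)(2-t^{q-1})\ge0 .$$

The choice $t=3/2$ excludes $q\to\infty$. A finite limit $q_0$ must satisfy $(2-t)(2-t^{q_0-1})\ge0$ for all $t>0$, so $q_0=2$. Hence $\delta=2-q\to0$.

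Next take $b=B$ and $z=(1,-t,\dots,-t)$ with $t=2/(N-1)$. This gives

$$B\le1+2t^{-\delta}+2t^{1-\delta}. \tag{5.4}$$

If $N\delta$ is bounded, it follows that $B\le3+O(\log N/N)$.

If $N|\delta|\to\infty$, choose $w_2,\dots,w_N\in\{w_+,w_-\}$ with bounded sum. Set $z_1=1$ and $z_j=\delta w_j+\zeta$, where $\zeta=O(1/N)=o(\delta)$ is chosen so that $\sum_jz_j=-1$. By (5.2) and (5.3),

$$B-3\le2(K-1)-(c_0+o(1))N\delta^2\le(2+o(1))|\delta|\log N-(c_0+o(1))N\delta^2 .$$

The right side is at most $(1/c_0+o(1))\log^2N/N$. □

**Remark 5.2.** For $q=2$, (5.4) reads $B\le3+4/(N-1)$. Thus exponents other than $2$ are needed even for anonymous per-unit prices.

## 6 Delay Costs in Ad Hoc Wireless Networks

In the scheme proposed in [1] for ad hoc networks, a user pays the $M/M/1$ delay of its route. If this delay is paid on every packet, the cost becomes

$$J_i(x)=x_i\sum_{l\in R_i}\frac1{C_l-y_l}-U_i(x_i), \tag{6.1}$$

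with finite capacities $C_l$. This game is outside the framework of [1].

It also violates Rosen's condition on a single shared link, for every choice of positive constant weights $r_j$. Near capacity the Jacobian is dominated by a multiple of $x\mathbf 1^T$, and the symmetric part of $\operatorname{diag}(r)\,x\mathbf 1^T$ is indefinite unless all $r_jx_j$ are equal.

Recall that the $\alpha$-fair utilities [3] are those with $U_i'(x)=w_ix^{-\alpha}$.

**Theorem 6.1.** *Let $\alpha>0$ and $N\ge3$.*

*(a) Suppose $N\le8\alpha+1$. Consider any network with at most $N$ users per link, and any twice continuously differentiable utilities with $U_i'>0$ and $-xU_i''\ge\alpha U_i'$. Then the game (6.1) has a unique inner NE, which is globally asymptotically stable under (4.1).*

*(b) Suppose $N>8\alpha+1$. Then some game (6.1) with $\alpha$-fair utilities and at most $N$ users per link has two inner NE.*

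*Proof.* The tariffs $\lambda v_j/(C-y)$ with $\lambda>0$, $C<\infty$ and at most $N$ slots form a catalogue satisfying A4. The vector $s=v/(C-y)$ ranges over $(0,\infty)^n$, and $G$ is a positive multiple of

$$\operatorname{diag}(1+\alpha+\alpha/s_j)+(\mathbf 1+2s)\mathbf 1^T. \tag{6.2}$$

For $(q,\sigma)=(2,\frac12)$, put $u_j=z_j/s_j$ and $Z=\sum_js_ju_j$. The left side of (3.2) is then a positive multiple of

$$Q=\sum_j\big(\alpha u_j^2+Zu_j\big)+(1+\alpha)\sum_js_ju_j^2+2Z^2 .$$

(a) At least one $j$ has $Zu_j\ge0$. For each of the others, $\alpha u_j^2+Zu_j\ge-Z^2/(4\alpha)$. Hence

$$Q\ge(1+\alpha)\sum_js_ju_j^2+\Big(2-\frac{N-1}{4\alpha}\Big)Z^2>0\qquad(u\ne0). \tag{6.3}$$

Theorems 3.1 and 4.2 now cover the utilities that satisfy A2. To allow equality in A2, note that $U_i'(0+)=\infty$ holds automatically. The existence proof and Lemma 4.1 use only $U_i''<0$ from that inequality, so they still apply.

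Let $\psi(t)=-t^{-\alpha}/\alpha$ and $\xi_i=\psi(x_i)$. Since $\psi^{-1}$ is convex, $X$ is convex in the coordinates $\xi$. On each link, a variation $z$ of the rates gives

$$\sum_jd\xi_j\,dh_j=\sum_jv_j^{-1}z_j(Gz)_j .$$

By (6.3), $H$ is thus a strictly monotone function of $\xi$. As each $g_i$ is nonincreasing, any inner NE $x^*$ satisfies

$$\sum_i\big(\psi(x_i)-\psi(x_i^*)\big)\big(H_i(x)-g_i(x_i)\big)>0\qquad(x\ne x^*).$$

This proves uniqueness. The left side equals $-\dot V$ along (4.1), where

$$V(x)=\sum_i\int_{x_i^*}^{x_i}\big(\psi(t)-\psi(x_i^*)\big)\frac{t^\alpha}{k_i(t)}\,dt .$$

So $V$ is a strict Lyapunov function, and Lemma 4.1 gives global convergence.

(b) We first show that (ii) fails. Suppose it holds with $(q,\sigma)$. Replace $s$ by $ts$ in (6.2), divide by $t$, and let $t\to\infty$. The matrix $s\mathbf 1^T$ with three slots must then satisfy the same condition, with weights $s$ in place of $v$. It violates (3.3) at $s=\mathbf 1$, so $q<\infty$ and

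$$\Big(\sum_jz_j\Big)\Big(\sum_js_j^{1-q\sigma}\phi_q(z_j)\Big)\ge0 .$$

The second factor must vanish at $z=(1,1,-2)$ for every $s$. This forces $q=2$ and $\sigma=\frac12$.

Now take $N$ slots, $s=(1/\epsilon,\epsilon,\dots,\epsilon)$ and $u=(\epsilon,-\frac1{2\alpha},\dots,-\frac1{2\alpha})$. As $\epsilon\to0$,

$$Z\to1,\qquad Q\to2-\frac{N-1}{4\alpha}<0 .$$

So (ii) fails, and Lemmas 3.3 and 3.4 give a network and points $x,x'$ satisfying (3.5). Those inequalities are strict, so the link multipliers $\lambda$ may be taken rational, and after a common scaling integral. Replacing each link by $\lambda$ copies in series makes all multipliers equal to $1$.

Finally, give each user $i$ a private link of capacity $C>\max(x_i,x_i')$. It contributes the increasing function $h(t)=t^\alpha C/(C-t)^2$ to $H_i$. As $C$ varies, $|h(x_i)-h(x_i')|$ takes every positive value. By (3.5), we can therefore choose $C$ so that $H_i(x)=H_i(x')=:w_i$. Both points are then equilibria for $U_i'(t)=w_it^{-\alpha}$. □

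For logarithmic utilities ($\alpha=1$) the exact limit is nine users per link. For $\alpha=2$ it is seventeen. Neither limit depends on the size of the network or on the lengths of the routes.

## 7 Conclusion

For catalogues satisfying A1–A4, we have replaced the common-price assumption of [1] by a condition on single links that is both necessary and sufficient for uniqueness on all topologies. The same condition gives global stability of the gradient algorithm, and it yields sharp thresholds for two standard forms of per-unit pricing.

Several questions remain. The proof of Lemma 3.4 uses compactness and does not bound the size of the smallest network with two equilibria. Nonsmooth tariffs are not covered, and necessity is proved only for catalogues closed under changes of units. The effect of feedback delays on these games also remains to be studied.
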